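# A Note on the Number of Rounds Needed to Stabilize a Symmetric Connectionist Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many rounds of communication a symmetric (Hopfield) network needs in order to put itself into a stable state. Nodes communicate only along the connections of the network. Message lengths and local computation are unrestricted (the LOCAL model). For networks with $n$ nodes and integer weights of absolute value at most $M$, we prove the following.

1. For any fixed error probability between $0$ and $1/2$, the optimal number of rounds is $\Theta(\min\{\sqrt{nM},\,n\})$. With unit weights the task is to find a locally optimal cut, and the answer is $\Theta(\sqrt n)$. No sublinear upper bound was known for general graphs.

2. If the degrees are at most $\Delta$, where $\Delta\ge 60$, the optimal number of rounds is $\min\{\Delta M,\sqrt{nM},n\}$ up to polylogarithmic factors in $n$. This holds for deterministic, randomized and quantum procedures.

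3. Even on unweighted graphs of maximum degree $60$, randomized and quantum procedures need $\Omega(\log n)$ rounds. The previous randomized lower bound for bounded degree was $\Omega(\log\log n)$.

## 1. Introduction

A symmetric connectionist network reaches a local minimum of its energy if its unstable nodes change state one at a time [Ho]. Such networks are meant to run in parallel, however, and simultaneous changes can make them oscillate forever. Banerjee and Kasif [BK] ended their study of these networks by asking for the parallel complexity of local minima. They separated two questions.

(a) Is there a highly parallel updating procedure, run by the network, that reaches a local minimum?

(b) Is there a fast parallel algorithm that need not respect the connections of the network?

Schäffer and Yannakakis [SY] gave strong evidence against (b). The problem is PLS-complete in general and P-complete for unit weights. The unit weight case is Luby's Different Than Majority Labeling (DTML) problem [Lu], also called the locally optimal cut problem.

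This note concerns (a). We measure the resource that distinguishes (a) from (b), which is the number of rounds in which nodes exchange information with their neighbors. Computation inside a node and the length of a message are free. Our lower bounds therefore apply to every updating procedure. Our upper bounds use exhaustive search inside clusters of nodes, so they bound communication rounds and not running time.

Let the network have $n$ nodes, degrees at most $\Delta$, and integer weights of absolute value at most $M$. We prove three results.

1. A local minimum can be found in $O(\sqrt{nM})$ rounds with any fixed positive error probability, whatever the degrees (Section 5).

2. A local minimum can be found in $O(\min\{\Delta M\log^3 n,\ \sqrt{nM}\log^2 n\})$ rounds with error probability at most $1/n^2$ (Section 4).

3. If $\Delta\ge60$ and $n\ge\Delta^2M$, every procedure with error probability below $1/2$ needs $\Omega\big(\Delta M\log\frac{2n}{\Delta^2M}\big)$ rounds (Section 6).

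Section 7 combines these into matching bounds.

## 2. Parallel Updating of Connectionist Networks

Question (a) has been studied in distributed computing, mostly for the DTML problem. Balliu, Hirvonen, Lenzen, Olivetti and Suomela [BHLOS] showed that bounded degree graphs require $\Omega(\log n)$ rounds deterministically and $\Omega(\log\log n)$ rounds with randomization.

The closest work is that of Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid and Suomela [B+]. They gave a randomized procedure with $O(\Delta^2\log^6 n)$ rounds, extended it to general local potential problems, and proved a lower bound of $\Omega(\min\{\Delta,\sqrt n\})$. For graphs of unrestricted degree the best upper bound remained the trivial $O(n)$. Among their open problems are the following three.

- There is a polynomial gap between the bounds when the degree is unbounded.
- There is an exponential gap for randomized procedures when the degree is bounded.
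- No nontrivial quantum lower bound is known when the degree is bounded.

We close the first gap, and we settle the other two problems for every degree bound of at least $60$.

Several ideas used below come from [B+]. These are measuring a joint flip by its gain per node, raising the required gain from phase to phase, and optimizing inside the random clusters of Miller, Peng and Xu [MPX]. Their lower bound also uses tapering chains, and nodes that must agree because they have the same neighbors.

We add three things. The first is a potential that is halved in each phase. The second is a recursive separator construction, in a metric adapted to the distance that a joint flip can reach. The third is a gadget that regenerates the relative sign of two nodes without using thresholds.

## 3. The Model

A network is a simple graph $G=(V,E)$ on $n\ge2$ nodes. Each edge $uv$ has a nonzero integer weight $w_{uv}=w_{vu}$ with $|w_{uv}|\le M$, and $w_{uv}=0$ for all other pairs. The degrees are at most $\Delta\le n$. As in [BK], the cost of a state $x\in\{+1,-1\}^V$ is

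$$J(x)=\sum_{u}\sum_{v}w_{uv}x_ux_v .$$

The state is a *local minimum* if $x_v\sum_u w_{uv}x_u\le0$ for every $v$.

### 3.1. Statement of the Problem

We use the LOCAL model [Li]. Each node starts with a distinct identifier of $O(\log n)$ bits, the weights of its edges, and the numbers $n$, $\Delta$, $M$. In each round it sends a message to every neighbor, reads the messages it receives, and performs any computation. It may use private randomness.

**Input:** The network, given to the nodes as above.

**Output:** A sign $x_v$ at each node $v$, such that $x$ is a local minimum.

The *error probability* is the probability that the whole vector $x$ fails to be a local minimum. In $n$ rounds each node can learn its connected component and the nodes can agree on a global minimum. Thus $n$ rounds always suffice.

### 3.2. Stability under Joint Flips

Let $x^A$ be the state obtained from $x$ by flipping the nodes of $A\subseteq V$. The *gain* of $A$ is the integer

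$$g_x(A)=\frac{J(x)-J(x^A)}4=\sum_{u\in A,\ v\notin A}w_{uv}x_ux_v .$$

For disjoint sets $A$ and $B$, let $w(A,B)$ be the sum of $|w_{uv}|$ over $u\in A$ and $v\in B$. Only the edges between $A$ and $B$ keep the gain from being additive, so

$$|g_x(A\cup B)-g_x(A)-g_x(B)|\le 2w(A,B).\tag{1}$$

For $\lambda\ge0$, call $x$ *$\lambda$-stable on $U$* if $g_x(A)\le\lambda|A|$ for all $A\subseteq U$. When $U=V$ we just say $\lambda$-stable. Since gains are integers, a $\frac12$-stable state is a local minimum. The *excess* of $x$ is

$$e_\lambda(x)=\max_{A\subseteq V}\big(g_x(A)-\lambda|A|\big)\ \ge 0 .$$

The following is a finite form of Ekeland's variational principle [Ek].

**Proposition 1:** Let $F(A)=g_x(A)-\lambda|A|$.

(a) If $A$ maximizes $F$ among the subsets of $U$, then $x^A$ is $\lambda$-stable on $U$.

(b) For every $A\subseteq V$, we have $e_\lambda(x^A)\le e_\lambda(x)-F(A)$.

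*Proof.* We have $g_x(A\triangle B)=g_x(A)+g_{x^A}(B)$ and $|A\triangle B|\le|A|+|B|$. Hence
$$g_{x^A}(B)-\lambda|B|\le F(A\triangle B)-F(A).$$
Both statements follow by maximizing over $B$. ∎

### 3.3. Random Clusters

Give the edges of a graph positive lengths $\ell$, and let $d_\ell$ be the resulting distance. Distance measured by the number of edges will be called *hop distance*.

Let each node $c$ draw an independent exponential variable $\delta_c$ of rate $\beta$. The *center* $c(u)$ of a node $u$ is the node $c$ that maximizes $\delta_c-d_\ell(u,c)$. It is unique with probability one. A *cluster* consists of all nodes with the same center. This construction and the next proposition are from [MPX].

**Proposition 2:**

(a) Every node on a $d_\ell$-shortest path from $u$ to $c(u)$ has center $c(u)$.

(b) The $d_\ell$-ball of radius $r$ around a given node meets more than one cluster with probability at most $2\beta r$.

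*Proof.* Moving a distance $s$ along the path raises the score of $c(u)$ by $s$, and raises any other score by at most $s$. This proves (a).

For every real $a$ we have $\Pr(\delta_c>a+2r)\ge e^{-2\beta r}\Pr(\delta_c>a)$. Condition on all the variables other than $\delta_c$. It follows that the probability that $c$ wins at $u$ by more than $2r$ is at least $e^{-2\beta r}$ times the probability that $c$ wins at $u$. Summing over $c$, the winning margin exceeds $2r$ with probability at least $1-2\beta r$. In that case the same center wins throughout the ball. ∎

## 4. The Halving Algorithm

In our first algorithm all clusters improve their states at the same time. A node pays a penalty for its edges to other clusters, which covers the harm that simultaneous flips can cause.

Let $\omega_v=\sum_u|w_{uv}|$, and set

$$\ell(uv)=\frac1{\max(\omega_u,\omega_v)},\qquad K=\lceil\log_2(4n^3\Delta M)\rceil,\qquad \varepsilon=\frac1{4K},\qquad\beta=\frac\varepsilon8 .$$

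### 4.1. Algorithm A

**Input:** A network with $M\le n$.

**Output:** A $\frac12$-stable state, with probability at least $1-1/n^2$.

**Method:** Start from the state in which all signs are $+1$. For $k=1,\dots,K$ perform the following phase, where $x$ is the current state.

1. Draw new random clusters with lengths $\ell$ and rate $\beta$.
2. Let $p_v$ be the total absolute weight of the edges from $v$ to other clusters, and write $p(A)=\sum_{v\in A}p_v$.
3. In each cluster, choose a subset $A$ that maximizes $g_x(A)-k\varepsilon|A|-p(A)$.
4. Flip all the chosen sets.

**Proposition 3:** Let $M\le n$. Algorithm A can be run in
$$O(\min\{\Delta M\log^3n,\ \sqrt{nM}\log^2n\})$$
rounds so that its output is $\frac12$-stable with probability at least $1-1/n^2$.

*Proof.* Let $x^{(k)}$ be the state after phase $k$, and put $E_k=e_{k\varepsilon}(x^{(k)})$.

*The excess is halved.* Fix $x=x^{(k-1)}$ and let $F(A)=g_x(A)-k\varepsilon|A|$. Choose a maximizer $A^*\subseteq V$ of $F$ before the clusters of phase $k$ are drawn. Since $F(A^*)\ge0$,

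$$E_{k-1}\ge F(A^*)+\varepsilon|A^*|\ge\varepsilon|A^*|.\tag{2}$$

Define $\widehat F(A)=\sum_C F(A\cap C)-p(A)$, where $C$ ranges over the clusters. An edge that joins two nodes of $A$ in different clusters is counted twice in $p(A)$. So (1) gives

$$F(A)-2p(A)\le\widehat F(A)\le F(A).$$

The set $\widehat A$ flipped by the algorithm maximizes $\widehat F$. Therefore

$$F(\widehat A)\ge\widehat F(\widehat A)\ge\widehat F(A^*)\ge F(A^*)-2p(A^*).$$

By Proposition 1(b), $E_k\le2p(A^*)$.

By Proposition 2(b), the edge $uv$ joins different clusters with probability at most $2\beta\ell(uv)\le2\beta/\omega_v$. Hence $\mathbb E\,p_v\le2\beta$. Together with (2), this gives

$$\mathbb E[E_k\mid x^{(k-1)}]\le4\beta|A^*|\le E_{k-1}/2 .$$

Initially $E_0\le n\Delta M/2$. By Markov's inequality,
$$\Pr(E_K>1/4)\le2n\Delta M\,2^{-K}\le\frac1{2n^2}.$$
If $E_K\le1/4$, then in the final state every nonempty set $A$ has gain at most $|A|/4+1/4\le|A|/2$.

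*The number of rounds.* Put $R=\beta^{-1}\ln(2n^3K)$. With probability at least $1-1/(2n^2)$, all $nK$ exponential variables are at most $R$. In that event $d_\ell(u,c(u))\le R$ for every node in every phase.

Consider a path of length at most $R$ whose ends are at hop distance $h$. Each edge has length at least $1/(\Delta M)$, so $h\le\Delta MR$.

For a second bound, let $L_0,L_1,\dots$ be the breadth-first layers of $G$ from one end of the path. For each $0\le i<h$, the path has an edge between $L_i$ and $L_{i+1}$. All neighbors of the ends of this edge lie in $L_{i-1}\cup\dots\cup L_{i+2}$. If this union has $n_i$ nodes, the edge has length at least $1/(Mn_i)$. By the Cauchy–Schwarz inequality,

$$h^2\le\Big(\sum_{i<h} n_i\Big)\Big(\sum_{i<h}\frac1{n_i}\Big)\le4n\cdot MR .$$

Thus every $d_\ell$-ball of radius $R$ lies within $H=\min\{\Delta MR,\,2\sqrt{nMR}\}$ hops of its midpoint. In $O(H)$ rounds every node finds its center, and every center collects the data of its cluster and announces its choice. We allot this many rounds to each phase, and count a run with some $\delta_c>R$ as an error. Since $K=O(\log n)$ and $R=O(\log^2n)$, the total $O(KH)$ is as claimed. ∎

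## 5. The Separator Algorithm

We now remove all logarithmic factors from the bound in terms of $\sqrt{nM}$. The plan is to cut the network into pieces along a separator $S$, and to surround $S$ by a buffer $Z$ containing a small fraction of the nodes. The buffer is stabilized first, recursively, with a smaller value of $\lambda$. We show that the best joint flip of the whole network then avoids $S$, so it can be found piece by piece.

In Sections 5.1 and 5.2 we fix $U\subseteq V$ and $0<\kappa\le1$. All paths and distances are taken in the induced graph $G[U]$. We write $\operatorname{dist}$ for hop distance, and $N(v,r)$ for the set of nodes within $r$ hops of $v$. Gains are still computed in the whole network.

### 5.1. Buffers

Let $S\subseteq Z\subseteq U$. Call $Z$ a *$\kappa$-buffer* for $S$ if for every $v\in S$ there is an even $r>0$ with

$$N(v,r)\subseteq Z\qquad\text{and}\qquad|N(v,r)|<\kappa r^2/9 .$$

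**Proposition 4:** Let $0<\varepsilon\le\lambda\le1$ and $\kappa=\varepsilon/(2M)$. Suppose that $Z$ is a $\kappa$-buffer for $S$ and that $x$ is $(\lambda-\varepsilon)$-stable on $Z$. Then every maximizer of $F(A)=g_x(A)-\lambda|A|$ among the subsets of $U$ is disjoint from $S$.

*Proof.* Suppose that a maximizer $A$ contains $v\in S$, and take $r$ from the definition of a buffer. Let $a_i$ be the number of nodes of $A$ at hop distance exactly $i$ from $v$. Put $s_i=a_0+\dots+a_i$, so that $s_i\ge1$.

For $i<r$ the set $B=A\cap N(v,i)$ lies in $Z$. At most $a_ia_{i+1}$ edges join $B$ to $A\setminus B$. By maximality and (1),

$$0\le F(A)-F(A\setminus B)\le g_x(B)-\lambda|B|+2w(B,A\setminus B)\le-\varepsilon s_i+2Ma_ia_{i+1}.$$

So $a_ia_{i+1}\ge\kappa s_i$. For $1\le i<r$ it follows that

$$s_{i+1}=s_{i-1}+a_i+a_{i+1}\ge s_{i-1}+2\sqrt{\kappa s_{i-1}}\ge\Big(\sqrt{s_{i-1}}+\tfrac23\sqrt\kappa\Big)^2,$$

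where the last step uses $\kappa\le1\le s_{i-1}$. Apply this for $i=1,3,\dots,r-1$. We obtain $\sqrt{s_r}\ge r\sqrt\kappa/3$, which contradicts $|N(v,r)|<\kappa r^2/9$. ∎

### 5.2. Finding a Separator

Dense regions of the network need wide buffers, but there can be only a few such regions. Sparse regions may be numerous, but narrow buffers suffice there. We choose edge lengths that make all buffers equally wide, up to a constant.

Let $\rho(v)$ be the largest integer $r$ with $|N(v,r)|\ge\kappa r^2/9$. Note that $\rho(v)\ge3$. Define

$$\sigma(u)=\max_{v\in U}\Big(\rho(v)-\tfrac14\operatorname{dist}(u,v)\Big),\qquad\ell(uv)=\frac1{\max(\sigma(u),\sigma(v))}.$$

Then $\sigma\ge\rho\ge3$, and the values of $\sigma$ at adjacent nodes differ by at most $1/4$.

Draw random clusters of $G[U]$ with these lengths and a rate $0<\beta\le1$. Let $S$ be the set of nodes that have a neighbor in another cluster, and put

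$$Z=\bigcup_{v\in S}N(v,2\rho(v)).$$

**Proposition 5:** The set $Z$ is a $\kappa$-buffer for $S$. Each node of $U$ belongs to $Z$ with probability at most $10\beta$.

*Proof.* The radius $2\rho(v)$ is even and larger than $\rho(v)$, which gives the first statement.

Every node of $N(v,2\rho(v))$ has $\sigma\ge\rho(v)/2$. Hence

$$d_\ell(u,v)\le4\qquad\text{for all }u\in N(v,2\rho(v)).\tag{3}$$

Edges have length at most $1/3$. So if $u\in Z$, the $d_\ell$-ball of radius $5$ around $u$ meets two clusters. Now apply Proposition 2(b). ∎

The usual estimate for the radius of a random cluster contains a factor $\log|U|$. With these lengths, that factor disappears from the hop radius.

**Proposition 6:** Let $m\ge\max(1,|U|)$ and $t\ge1$. Put $\Lambda=3\sqrt{m/\kappa}$ and $H=124\Lambda t/\beta$. With probability at least $1-2e^{-t}$, every $d_\ell$-shortest path from a node to its center has at most $H$ edges.

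*Proof.* We have $\rho\le\Lambda$, and hence $\sigma\le\Lambda$. Put $q(u)=\ln(\Lambda/\sigma(u))\ge0$.

*Step 1: The $d_\ell$-ball of radius $4q(u)+4$ around $u$ has at least $me^{-2q(u)}$ nodes.*

Let $v$ attain the maximum in the definition of $\sigma(u)$. Let $u=y_0,\dots,y_d=v$ be a path with $d=\operatorname{dist}(u,v)$. Then $\sigma(y_i)\ge\sigma(u)+i/4$ and $\rho(v)=\sigma(u)+d/4$. Therefore

$$d_\ell(u,v)\le\sum_{i=1}^d\frac1{\sigma(u)+i/4}\le4\ln\frac{\rho(v)}{\sigma(u)}\le4q(u).$$

By (3), the ball contains $N(v,\rho(v))$. The size of this set is at least
$$\kappa\rho(v)^2/9\ge\kappa\sigma(u)^2/9=me^{-2q(u)}.$$

*Step 2: A node with small $q$ is close to its center.*

For each integer $j\ge1$, consider the $d_\ell$-balls of radius $8j$ around the nodes $u$ with $q(u)\le j$. Fix a maximal family $\mathcal F_j$ of pairwise disjoint balls of this kind. By Step 1 each has at least $me^{-2j}$ nodes, so $|\mathcal F_j|\le e^{2j}$. Consider two events.

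(i) Every node $c$ has $\beta\delta_c\le\ln m+t$.

(ii) For every $j$, every ball in $\mathcal F_j$ contains a node $c$ with $\beta\delta_c\ge\ln m-5j-t$.

Event (i) fails with probability at most $e^{-t}$. The condition in (ii) is automatic when $\ln m-5j-t\le0$. Otherwise each node satisfies it with probability $e^{5j+t}/m$, and a given ball fails with probability at most $\exp(-e^{3j+t})\le e^{-3j-t}$. So (ii) fails with probability at most $\sum_{j\ge1}e^{-j-t}\le e^{-t}$. From now on assume that both events hold.

Given $u$, put $j=\lfloor q(u)\rfloor+1$. The ball of radius $8j$ around $u$ meets a member of $\mathcal F_j$. Thus some node $c$ as in (ii) has $d_\ell(u,c)\le24j$. Write $f(u)=d_\ell(u,c(u))$ and $\gamma=31/\beta$. Since $c(u)$ scores at least as well as $c$ at $u$,

$$f(u)\le\delta_{c(u)}-\delta_c+24j\le\frac{29j+2t}\beta\le\gamma\,(q(u)+t).$$

Together with $\sigma\le\Lambda$, this says that

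$$\sigma(u)\le\Lambda\,\varphi(f(u)),\qquad\text{where }\varphi(s)=\min\{1,e^{\,t-s/\gamma}\}.\tag{4}$$

*Step 3: Counting edges.*

Let $y,y'$ be consecutive nodes on a shortest path from $u$ to $c(u)$. By Proposition 2(a) both have center $c(u)$. Hence

$$f(y)-f(y')=\ell(yy')\ge\frac1{2\sigma(y)} .$$

The function $\varphi$ is nonincreasing, so (4) gives

$$1\le2\Lambda\,\varphi(f(y))\,\big(f(y)-f(y')\big)\le2\Lambda\int_{f(y')}^{f(y)}\varphi(s)\,ds .$$

Sum this over the path. The number of edges is at most $2\Lambda\int_0^\infty\varphi=2\Lambda\gamma(t+1)\le H$. ∎

Suppose that $|U|\le m$ and that the event of Proposition 6 holds. Then the construction takes $O(H)$ rounds:

- The value $\rho(v)$ is determined by the nodes within $\Lambda$ hops of $v$.
- The value $\sigma(u)$ is determined by the values of $\rho$ within $4\Lambda$ hops of $u$.
- A node finds its center by examining the paths of at most $H$ edges that start from it.
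- Membership in $S$ and $Z$ takes $O(\Lambda)$ further rounds.

Moreover, each component of $G[U\setminus S]$ lies in one cluster. Its center can therefore collect it, along with the states of its neighbors, in $O(H)$ rounds.

### 5.3. Algorithm B

Let $0<\eta<1$ be the permitted error probability. Set

$$\beta=\frac\eta{320},\qquad m_k=\frac n{8^k},\qquad\lambda_k=2^{-k-1},\qquad\kappa_k=\frac{\lambda_k-\lambda_{k+1}}{2M},\qquad t_k=k+\ln\frac8\eta .$$

Let $K$ now be the least integer with $m_K<1$.

**Input:** A network and the number $\eta$.

**Output:** A $\frac12$-stable state, with probability at least $1-\eta$.

**Method:**

1. Put $U_0=V$. For $k=0,\dots,K-1$, apply the construction of Section 5.2 to $U_k$, with parameters $\kappa_k$ and $\beta$ and new random variables. Call the separator $S_k$ and the buffer $U_{k+1}$.
2. Set all signs to $+1$.
3. For $k=K-1,\dots,0$ do the following, where $x$ is the current state. In each component of $G[U_k\setminus S_k]$, choose a subset $A$ that maximizes $g_x(A)-\lambda_k|A|$. Flip all the chosen sets.

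**Proposition 7:** Algorithm B can be run in $O\big(\sqrt{nM}\,\eta^{-1}\log(2/\eta)\big)$ rounds so that its output is $\frac12$-stable with probability at least $1-\eta$.

*Proof.* First consider the algorithm without a limit on the number of rounds.

*The good event.* By Proposition 5, $\mathbb E|U_k|\le(10\beta)^kn$. The probability that $|U_k|>m_k$ for some $k$ is therefore at most $\sum_{k\ge1}(80\beta)^k\le\eta/2$.

Conditionally on any $U_k$ with $|U_k|\le m_k$, where $k<K$, Proposition 6 applies with $m_k$ and $t_k$. Its failure probabilities sum to at most $\sum_k2e^{-t_k}\le\eta/2$.

So with probability at least $1-\eta$, all the size bounds and all the conclusions of Proposition 6 hold. Assume this event. In particular, $U_K$ is empty.

*Correctness.* We show by downward induction that after stage $k$ of Step 3 the state is $\lambda_k$-stable on $U_k$. The corresponding statement for $k=K$ holds for every state.

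At the start of stage $k$, the state $x$ is $\lambda_{k+1}$-stable on $U_{k+1}$, and $U_{k+1}$ is a $\kappa_k$-buffer for $S_k$. By Proposition 4, the maximum of $g_x(A)-\lambda_k|A|$ over $A\subseteq U_k$ is attained inside $U_k\setminus S_k$. By (1), this function is additive over the components of $G[U_k\setminus S_k]$. Hence the union of the chosen sets is a maximizer among all subsets of $U_k$. Proposition 1(a) completes the induction. For $k=0$ we get a $\frac12$-stable state.

*The number of rounds.* At level $k<K$, the parameter $\Lambda$ of Proposition 6 is

$$\Lambda_k=3\sqrt{m_k/\kappa_k}=3\cdot2^{-k}\sqrt{8nM}\ \ge3 .$$

Allot $O(\Lambda_kt_k/\beta)$ rounds to level $k$ in each of Steps 1 and 3. On the good event this suffices to carry out the algorithm exactly. The total is

$$O\Big(\frac{\sqrt{nM}}\eta\sum_{k\ge0}2^{-k}\Big(k+\ln\frac8\eta\Big)\Big),$$

which is the stated bound. ∎

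## 6. Forcing a Relative Sign

The Relative Sign problem of [BK] asks whether two given nodes can have opposite signs in a local minimum. We construct two networks that look the same near two nodes $u$ and $v$. In one of them $u$ and $v$ agree in every local minimum, and in the other they disagree in every local minimum.

A path with decreasing weights transmits a sign, but only until the weights run out. To go farther we combine several weak signals into a strong one. The weak signals cannot simply be added, since each is defined only up to a reversal of all its signs. We therefore transmit the *product* of two signs, and express all incoming products relative to one reference node. For this we use the familiar expression of parity through majority. For signs $z,u,v$,

$$z+u+v-2\,\mathrm{maj}(z,u,v)=zuv.\tag{5}$$

### 6.1. Templates

Fix positive integers $a,\mu,b$, with $a$ odd and $30b\le a\mu$. A *template* is a graph with positive integer weights at most $a\mu$.

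The *expansion* of a template replaces each node by a group of $a$ nodes, indexed modulo $a$. For a template edge of weight $w$, write $w=w_0+\dots+w_{a-1}$ with integers $0\le w_j\le\mu$. Join node $i$ of one group to node $i+j$ of the other with weight $w_j$, omitting edges of weight zero. Every node in either group then has total weight $w$ to the other group.

Fix a local minimum of the expansion. Call a template node *uniform* if all nodes of its group have the same sign. We use the name of a uniform node for that sign. Two rules will be applied.

*Forcing rule.* Let $P$ be a set of uniform neighbors of a template node $v$. Suppose that $|\sum_{u\in P}w_{uv}u|$ exceeds the total weight of the other edges at $v$. Then $v$ is uniform, and its sign is opposite to that of the sum. This is immediate from the definition of a local minimum.

*Reference rule.* A *reference* is a template node $z$ joined with weight $a\mu$ to a pendant node $z'$, such that the other edges at $z$ have total weight at most $29b$. Every reference is uniform. Indeed, each node in the group of $z'$ receives the same input, namely $\mu$ times a sum of $a$ signs. This input is nonzero because $a$ is odd. So $z'$ is uniform, and the forcing rule applies to $z$.

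### 6.2. The Construction

For $s\in\{+1,-1\}$ and $h\ge0$ we define a template $T_h(s)$ with two *outputs*.

The template $T_0(s)$ has a reference $z$ with its pendant node, a node $p$, and outputs $u,v$. Its other edges are as follows.

- The edge $zp$ has weight $11b$.
- The edge $pu$ has weight $5b$.
- The output $v$ is joined with weight $5b$ to $p$ if $s=+1$, and to $z$ if $s=-1$.

For $h\ge1$, take six disjoint copies of $T_{h-1}(s)$, with outputs $u_i,v_i$ for $i=1,\dots,6$. Add a new reference $z$ with its pendant node, and new nodes $m_1,\dots,m_6$ and $y$.

- Join $m_i$ to each of $z,u_i,v_i$ with weight $3b$.
- Join $y$ to each $u_i$ and each $v_i$ with weight $b$, to each $m_i$ with weight $2b$, and to $z$ with weight $6b$.
- From each of $z$ and $y$, start a new path of $b$ edges with weights $5b,5b-1,\dots,4b+1$.

The far ends of the two paths are the outputs of $T_h(s)$. The edges at $z$ other than $zz'$ have total weight $18b+6b+5b=29b$, as required of a reference.

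**Proposition 8:** Extend the expansion of $T_h(s)$ to a larger network with positive weights, in which the new edges meet the expansion only in the two output groups. Suppose that they have total weight at most $4b$ at each node of these groups. Then in every local minimum both outputs are uniform, and the product of their signs is $(-1)^hs$.

*Proof.* For $h=0$, the two rules give $p=-z$, then $u=z$ and $v=sz$.

Let $h\ge1$. The edges added at each $u_i$ and each $v_i$ have total weight $4b$. By induction these nodes are uniform and $u_iv_i=s'$, where $s'=(-1)^{h-1}s$. The reference $z$ is uniform too.

The input to $m_i$ from $z,u_i,v_i$ has absolute value at least $3b$, and its only other edge has weight $2b$. Hence $m_i=-\mathrm{maj}(z,u_i,v_i)$.

By (5), the input to $y$ from $z$ and all the $u_i,v_i,m_i$ is

$$b\sum_{i=1}^6(z+u_i+v_i+2m_i)=6b\,zs'.$$

The remaining edge at $y$ has weight $5b$, so $y=-zs'$.

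Along each of the two paths the weights strictly decrease, and the last one exceeds $4b$. So the forcing rule reverses the sign at every step. The paths have equal length, and the product of the outputs is $zy=-s'$. ∎

### 6.3. The Lower Bound

**Proposition 9:** Let $\Delta\ge60$ and $n\ge\Delta^2M$. Suppose that a procedure has error probability below $1/2$ on every connected $n$-node network with degrees at most $\Delta$ and weights in $\{1,\dots,M\}$. Then it uses at least

$$\frac{\Delta M}{2400}\Big(1+\Big\lfloor\log_6\frac n{\Delta^2M}\Big\rfloor\Big)$$

rounds.

*Proof.* We first choose the parameters. Let $a$ be the largest odd integer not exceeding $\Delta/20$, so that $a\ge\Delta/40$.

- If $aM\ge30$, take $\mu=M$ and $b=\lfloor aM/30\rfloor$. Template nodes have at most $20$ neighbors, so the expansion has degrees at most $20a\le\Delta$.
- If $aM<30$, then $\Delta M<1200$, and we take instead $a=31$ and $\mu=b=1$. The expansion is unweighted. Its largest degree is $31+29=60$, attained in the groups of references.

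In both cases $b\ge\Delta M/2400$ and $48ab\le\Delta^2M$.

Let $\nu_h$ be the number of nodes of $T_h(s)$. Then $\nu_0=5$ and $\nu_h=6\nu_{h-1}+9+2b$, so $\nu_h\le8b\cdot6^h$. Take $h=1+\lfloor\log_6(n/(\Delta^2M))\rfloor$. The expansion then has at most $8ab\cdot6^h\le n$ nodes. Bring the number to exactly $n$ by attaching a path of unit weight edges to one node of an output group. Call the resulting connected network $G(s)$.

Give $G(+1)$ and $G(-1)$ the same identifiers. They differ only in edges inside the expanded copies of $T_0$. Fix one node in each of the two output groups of $T_h$. Each level of the construction takes at least $b+1$ hops to cross, so these two nodes are more than $hb$ hops from every copy of $T_0$.

If the procedure uses at most $hb$ rounds, the joint distribution of the signs of these two nodes is the same in both networks. By Proposition 8, their product must be $(-1)^h$ in $G(+1)$ and $-(-1)^h$ in $G(-1)$. The two success probabilities therefore sum to at most $1$, a contradiction. ∎

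The proof uses only one property of the model: after $T$ rounds, the joint distribution of the outputs of a set of nodes depends only on the input within $T$ hops of that set. Quantum procedures have this property as well, even with shared entanglement [GKM]. Proposition 9 therefore applies to them.

## 7. Complexity Results

**Proposition 10:** Fix $0<\eta<1/2$. Consider $n$-node networks of unrestricted degree, with integer weights of absolute value at most $M$. The number of rounds needed in the LOCAL model to find a local minimum with error probability at most $\eta$ is

$$\Theta(\min\{\sqrt{nM},\,n\}).$$

For the DTML problem it is $\Theta(\sqrt n)$.

*Proof.* The upper bound follows from Proposition 7 and the trivial procedure with $n$ rounds.

For the lower bound we may assume $n\ge3600$. If $M\le n/3600$, apply Proposition 9 with degree bound $\lfloor\sqrt{n/M}\rfloor$ to get $\Omega(\sqrt{nM})$. Otherwise apply it with degree bound $60$ and weight bound $\lfloor n/3600\rfloor$ to get $\Omega(n)$. When $M=1$ all weights in the construction equal $1$, so the networks are DTML instances. (In this case the lower bound is already in [B+].) ∎

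For deterministic procedures we use a known derandomization theorem [GHK], [RG]. Suppose that solutions of a problem can be checked in one round, and that a randomized $T$-round LOCAL procedure solves it with error probability at most $1/n^2$. Then a deterministic LOCAL procedure solves it in $(T+1)\log^{O(1)}n$ rounds.

**Proposition 11:** Let $60\le\Delta\le n$, and put $B=\min\{\Delta M,\sqrt{nM},n\}$. Consider $n$-node networks with degrees at most $\Delta$ and integer weights of absolute value at most $M$.

(a) Every deterministic, randomized or quantum procedure that finds a local minimum with error probability below $1/2$ needs $\Omega(B)$ rounds. For fixed $\Delta$ and $M$ it needs $\Omega(\log n)$ rounds.

(b) There is a randomized procedure with $O(B\log^3n)$ rounds and error probability at most $1/n^2$.

(c) There is a deterministic procedure with $B\log^{O(1)}n$ rounds.

*Proof.* If $\Delta^2M\le n$, statement (a) follows from Proposition 9. Otherwise the networks used in the proof of Proposition 10 have degrees at most $\Delta$, and they give $\Omega(B)$.

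For (b), use the trivial procedure if $B=n$. If $B<n$, then $M<n$ and Proposition 3 applies. Statement (c) follows from (b) by derandomization. ∎

### 7.1. Quality of the Local Minimum

In [BK] a local minimum is judged by how close it comes to a global one. Our algorithms also control this quantity.

**Proposition 12:** Let $Q$ be a positive integer. The upper bounds of Propositions 10 and 11(b) hold, with $M$ replaced by $QM$, for finding a state $x$ with both of the following properties.

(a) No joint flip of fewer than $2Q$ nodes lowers the cost.

(b) $J(x)\le\min_yJ(y)+n/Q$.

*Proof.* Multiply all weights by $Q$. A $\frac12$-stable state for the new weights is $\frac1{2Q}$-stable for the original ones. Since gains are integers, this gives (a).

Since $J(y)=J(-y)$, some global minimum differs from $x$ on a set $A$ of at most $n/2$ nodes. Then $J(x)-J(x^A)=4g_x(A)\le n/Q$. ∎

### 7.2. Thresholds and More than Two States

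The upper bounds of Propositions 3 and 7 hold for a wider class of networks. Let each node have any finite set of states, and let the cost be

$$\sum_v\phi_v(x_v)+\sum_{uv\in E}\phi_{uv}(x_u,x_v).$$

Assume that all terms are integer valued, and that the values of $\phi_{uv}$ lie in an interval of length $|w_{uv}|\le M$.

In place of a flip, use a *move*: a set of nodes together with a new state for each. Its gain is the decrease in cost. Inequality (1) holds for moves on disjoint sets. Two successive moves on $A$ and $B$ amount to one move on at most $|A|+|B|$ nodes, so Proposition 1 holds too. In Algorithm A, start each node at a state that minimizes $\phi_v$, so that $E_0\le n\Delta M/2$ as before. The remaining proofs are unchanged.

## 8. Summary

We have answered the question of Banerjee and Kasif on parallel updating procedures when time is measured in rounds of communication. With a fixed error probability, a symmetric network with integer weights bounded by $M$ needs $\Theta(\min\{\sqrt{nM},n\})$ rounds to reach a stable state. Under a degree bound $\Delta\ge60$ the answer is $\min\{\Delta M,\sqrt{nM},n\}$ up to polylogarithmic factors. In that range, neither randomness nor quantum communication saves more than such a factor.

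The following problems remain open.

1. For bounded weights and a fixed degree bound of at least $60$, the randomized complexity lies between $\log n$ and $\log^3n$. What is its exact order?

2. Can a deterministic procedure solve the DTML problem in $O(\sqrt n)$ rounds, with no additional factor?

3. Does the randomized $\Omega(\log n)$ bound hold at smaller degrees, and in particular for cubic graphs?
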